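# Oracle Inequalities and Order-Universality for Prequential and Cross-Validated Regression Estimation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Modha and Masry (1998) studied least-squares neural networks whose number of hidden units is chosen prequentially or by cross-validation and which are then refitted to all the data. Their risk bounds are no smaller than $n^{-1/2}$, however simple the regression function is, and they asked whether the estimators match one that knows the true number of units. We obtain three results. (i) The prequential and block cross-validated estimators satisfy oracle inequalities against the actual risks of the competing networks, with no convexity or stability assumption. (ii) For analytic sigmoids and nondegenerate distributions, the prequential estimator has risk $O(1/n)$ at a finite network interior to the model, which answers the question for this estimator. (iii) On Barron's class, with a monotone sigmoid, all the estimators have risk $O(n^{-(q+1)/(2q+1)})$ in dimension $q$.

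**Keywords:** regression estimation, prequential model selection, cross-validation, neural networks, oracle inequality, order-universality

## 1. Introduction

Let $(X_i,Y_i)$, $i\ge0$, be i.i.d. pairs with values in $\mathbb R^q\times\mathbb R$. From the pairs numbered $1,\dots,n$ we wish to estimate
$$s(x)=E[Y_0\mid X_0=x].$$
Errors are measured in the norm $\|\cdot\|$ of $L^2(P_X)$, where $P_X$ is the law of $X_0$, and $d(s,S)=\inf_{g\in S}\|g-s\|$.

Given models $S_1,\dots,S_{M_n}$, let $\hat s_{m,j}$ be a least-squares estimator over $S_m$ based on the first $j$ observations. Ties may be broken by any measurable rule, and $\hat s_{m,0}\in S_m$ is fixed. We consider procedures that choose $\hat m$ by predictive performance and return $\hat s_n=\hat s_{\hat m,n}$.

When $S_m$ consists of networks with $m$ hidden units, Modha & Masry (1998), hereafter MM, proved the rate $\ln n/\sqrt n$ for prequential selection and $\sqrt{\ln n/n}$ for delete-one cross-validation. Their underlying inequality, Theorem 4.1 of MM, contains a term of order $E[\hat m]\ln n/n$. They control it through the cap $M_n\approx\sqrt n$, so the resulting bound cannot adapt to $s$. Their Remark 2.4 asks whether the estimators are *order-universal*: if $s\in S_{m^\star}$, do they converge as fast as an estimator that knows $m^\star$?

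The difficulty is that the selection criteria assess fits to fewer than $n$ observations, whereas the output is a different fit. Over a nonconvex model these fits need not be close. We show that their errors can nevertheless be compared.

### 1.1. Prequential model selection

The prequential rule (Dawid, 1984; Rissanen, 1986) takes $\hat m$ to minimize
$$\mathrm{PREQ}(m)=\sum_{j=1}^n[Y_j-\hat s_{m,j-1}(X_j)]^2 .$$
Its consistency and efficiency have been studied for linear regression and autoregression; see Wei (1992) and Ing (2007). For general models, sequential mixing gives oracle inequalities (Yang, 2001), but returns an average of many fits. For networks, complexity penalties give the rate $m^\star\ln n/n$ (Barron, 1994; Barron, Birgé, & Massart, 1999), and information criteria identify $m^\star$ among boundedly many candidates (Rynkiewicz, 2008). The rate $1/n$ within one fixed analytic model is familiar from singular learning theory (Watanabe, 2009). We know of no earlier oracle inequality or parametric rate for the refitted prequential network.

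### 1.2. Cross-validation

Split the sample into $V$ blocks of size $n/V$. Predict each block by the least-squares fit to the other blocks, and let $\hat m$ minimize the total squared error $\mathrm{CV}(m)$. *Delete-one* cross-validation has $V=n$. *Block* cross-validation, the version used in the simulations of MM, has a fixed $V\ge2$ dividing $n$.

General oracle inequalities for cross-validation either avoid the refit or assume stability (Lecué & Mitchell, 2012). Results that include the refit are available for linear models such as histograms and localized bases (Arlot, 2008; Navarro & Saumard, 2015).

Section 2 states our results for networks. Section 3 gives an abstract refitting theorem and all the proofs.

## 2. Regression estimation using neural networks

### 2.1. Neural networks

The first two assumptions and the models are those of MM.

**Assumption 2.1.** *$X_0\in[-1,1]^q$ and $|Y_0|\le\xi$. We use a version of $s$ with $|s|\le\xi$.*

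**Assumption 2.2.** *The function $\phi:\mathbb R\to[0,1]$ is 1-Lipschitz, and $|\phi(t)-1_{\{t>0\}}|\le A_1|t|^{-A_2}$ for some $A_1\ge1$, $A_2>0$.*

Put $\tau_m=2^{(2A_2+1)/A_2}A_1^{1/A_2}m^{(A_2+1)/(2A_2)}$ and
$$\bar S_m(C)=\Big\{c_0+\sum_{k=1}^mc_k\phi(a_k\cdot x-b_k):\ |c_0|\le\xi,\ \sum_{k=1}^m|c_k|\le C,\ \|a_k\|_1,|b_k|\le\tau_m\Big\}.$$
Fix $C\ge1$, and let $S_m$ consist of the members of $\bar S_m(C)$ clipped to $[-\xi,\xi]$. Throughout, $1\le M_n\le\kappa_1\sqrt n$ for a constant $\kappa_1\ge1$.

Some results use two further assumptions.

**Assumption 2.3.** *$\phi$ is nondecreasing and $1/3<A_2\le1$.*

**Assumption 2.4.** *$X_0$ has a density bounded away from zero and infinity on $[-1,1]^q$, and $E[Y_0-s(X_0)]^2>0$.*

The logistic sigmoid satisfies Assumptions 2.2 and 2.3 with $A_2=1$.

### 2.2. Prequential and cross-validated regression estimators

Each criterion estimates a risk of the $m$-unit network, namely
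$$\rho_n(m)=\begin{cases}n^{-1}\sum_{j=0}^{n-1}E\|\hat s_{m,j}-s\|^2&\text{(prequential)},\\[2pt] E\|\hat s_{m,n-n/V}-s\|^2&\text{(block cross-validation)}.\end{cases}$$

**Theorem 2.1 (oracle inequalities).** *Let $\hat s_n$ be the prequential or the block cross-validated estimator, and let $n\ge3$.*

*(a) Under Assumptions 2.1 and 2.2,*
$$E\|\hat s_n-s\|^2\le K\Big\{\min_{m\le M_n}\rho_n(m)+\frac{(\ln n)^{8/5}}{n^{3/5}}\Big\},$$
*where $K$ does not depend on the distribution of the data.*

*(b) Under Assumptions 2.1–2.4, fix $0<C_0<C$ and put $B_n=\min_{m\ge1}\{d^2(s,\bar S_m(C_0))+m/n\}$. Then*
$$E\|\hat s_n-s\|^2\le K\Big\{\min_{m\le M_n}\rho_n(m)+B_n+\frac{\ln\ln n}{n}\Big\},$$
*where $K$ depends on the distribution only through the bounds in Assumption 2.4.*

**Theorem 2.2 (order-universality).** *Let Assumptions 2.1–2.4 hold with $\phi$ real analytic. Suppose that $s\in\bar S_{m^\star}(C_0)$ for some $m^\star$ and $C_0<C$, and that $\|s\|_\infty<\xi$. Then, whenever $M_n\ge m^\star$, the prequential estimator satisfies*
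$$E\|\hat s_n-s\|^2\le K/n .$$
*Moreover, $P(\hat m<m_1)\to1$ for some finite $m_1$. The constants $K$ and $m_1$ may depend on the distribution but not on $n$.*

**Theorem 2.3 (Barron's class).** *Let Assumptions 2.1–2.3 hold, and let $M_n\ge\lfloor\sqrt{n/\ln n}\rfloor$. Suppose that on $[-1,1]^q$*
$$s(x)-s(0)=\int(e^{iw\cdot x}-1)\tilde s(w)\,dw,\qquad 2\int\|w\|_1|\tilde s(w)|\,dw\le C .$$
*Then the prequential, block and delete-one estimators all satisfy*
$$E\|\hat s_n-s\|^2\le Kn^{-(q+1)/(2q+1)},$$
*where $K$ does not depend on the distribution of the data.*¹

The excess prediction error of $\hat s_k$ on observation $k+1$ equals $E\|\hat s_k-s\|^2$. Summing over $k$ gives on-line bounds.

**Corollary 2.1.** *For the prequential estimators with $M_k=\lfloor\kappa_1\sqrt k\rfloor$, the quantity*
$$\frac1n\sum_{k=1}^nE[Y_{k+1}-\hat s_k(X_{k+1})]^2-E[Y_0-s(X_0)]^2$$
*is $O(\ln n/n)$ in the setting of Theorem 2.2, and $O(n^{-(q+1)/(2q+1)})$ in the setting of Theorem 2.3.*

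*Remark 2.1 (comparison with MM).* The standard bound $E\|\hat s_{m,j}-s\|^2\le K\{d^2(s,S_m)+m\ln n/j\}$, used in (51) of MM, turns Theorem 2.1(b) into
$$E\|\hat s_n-s\|^2\le K\min_{m\le M_n}\Big\{d^2(s,\bar S_m(C_0))+\frac{m(\ln n)^{\iota}}{n}\Big\},$$
with $\iota=2$ for prequential selection and $\iota=1$ for block cross-validation. This has the form of the inequality of MM with the term in $E[\hat m]$ removed. For a finite network, Theorem 2.2 replaces their rate $\ln n/\sqrt n$ by $1/n$. It also avoids the logarithm in the bounds for complexity regularization, although there are about $\sqrt n$ candidates and no penalty.

*Remark 2.2 (scope).* Theorems 2.1 and 2.2 are the main contributions. Theorem 2.3 improves both rates in Theorem 2.1 of MM, but it does so by combining known approximation and entropy estimates. Exponents above $1/2$ for networks of deterministic size go back to Chen & White (1999). The bound does not reach the minimax exponent $(q+2)/(2q+2)$ of the Fourier class, which deep networks attain up to logarithms (Ma & Yang, 2026). Order-universality of delete-one cross-validation is not settled here.

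## 3. Abstract estimation framework and derivations

The argument has three parts.

1. In a Gaussian experiment, the least-squares error over an arbitrary set decreases with the sample size. We transfer this fact to regression by Lindeberg's method (see Chatterjee, 2006).
2. We show that a network with many spare units must overfit, and hence is rarely selected.
3. For Theorem 2.2, we add up the overfitting over about $\ln n$ scales of sample size.

Locating an empirical minimizer by comparing suprema over balls is an idea used by Lecué & Mendelson (2010), Chatterjee (2014), and Kur & Rakhlin (2021). The ridge functions with vanishing moments in Lemma 3.6 adapt the entropy lower bound of Siegel & Xu (2021).

### 3.1. Abstract estimation framework

Let the $S_m$ be arbitrary sets of functions bounded by $\xi$ and compact in the supremum norm. Write
$$\varepsilon_i=Y_i-s(X_i),\qquad U_m=S_m-s,\qquad U_m(\delta)=\{u\in U_m:\|u\|\le\delta\},$$
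$$L_j(u)=\sum_{i\le j}\varepsilon_iu(X_i),\qquad Q_j(u)=\sum_{i\le j}u^2(X_i)-j\|u\|^2 .$$
The error $\hat u_{m,j}=\hat s_{m,j}-s$ maximizes over $U_m$ the gain
$$\Gamma_j(u)=2L_j(u)-\sum_{i\le j}u^2(X_i)=2L_j(u)-Q_j(u)-j\|u\|^2 .$$

Let $W$ be the centered Gaussian process with covariance $E[\varepsilon_0^2u(X_0)v(X_0)]$, assumed bounded on each $U_m$. Define
$$\Delta_j(m,\delta)=E\sup_{U_m(\delta)}|Q_j|+\sup_{G,t}\Big|E\sup_{u\in G}\{2L_j(u)-t\|u\|^2\}-E\sup_{u\in G}\{2\sqrt j\,W(u)-t\|u\|^2\}\Big|,$$
where $t\ge0$ and $G$ ranges over the nonempty subsets of $U_m(\delta)$. Set $\Delta_j(m,\delta)=0$ if $U_m(\delta)$ is empty.

Let $\kappa=1/4$ for prequential selection and $\kappa=1/V$ for block cross-validation.

**Assumption 3.1.** *For each $m\le M_n$, the number $\theta_m\ge1$ is such that $\Delta_j(m,\delta)\le\kappa n\delta^2/128$ whenever $j\le n$ and $n\delta^2\ge\theta_m$.*

The selection criterion uses one fitted function for each of the $n$ observations. Let $R_m$ be the sum of the $n$ squared distances from these functions to $s$. Thus $ER_m=n\rho_n(m)$.

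**Theorem 3.1.** *Let $|Y_0|\le\xi$ and $n\ge8$, and let Assumption 3.1 hold. For prequential selection and block cross-validation, with $K$ depending only on $\xi$ and $\kappa$,*
$$ER_{\hat m}\le2\min_mER_m+K(1+E\ln\hat m),\tag{1}$$
$$nE\|\hat s_n-s\|^2\le K\,E[R_{\hat m}+\theta_{\hat m}+\ln\hat m].\tag{2}$$

### 3.2. Derivations

The letters $K$ and $c$ denote positive constants that may change between occurrences. Put $\ell=\ln n$ and $N_j=j^{q/(2q+1)}$. In the proofs for networks we may assume that $n$ is large, since the loss is bounded.

We use Talagrand's inequality (Talagrand, 1996, Theorem 1.4) in the following form. If $\mathcal F$ is separable and uniformly bounded, $Z=\sup_{\mathcal F}\sum_if(X_i,Y_i)$, and $v=E\sup_{\mathcal F}\sum_if^2(X_i,Y_i)$, then
$$P(|Z-EZ|\ge t)\le K\exp\{-ct^2/(v+t)\}.\tag{3}$$
The functions need not be centered.

Let $\mathcal J$ be the set of integers in $[n/2,(1-\kappa)n]$. At least $n/8$ terms of $R_m$ come from fits with sample size in $\mathcal J$. If $R_m\le n\delta^2/16$, at least half of these terms are at most $\delta^2$. By Markov's inequality,
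$$P(R_m\le n\delta^2/16)\le2\max_{j\in\mathcal J}P(\|\hat u_{m,j}\|\le\delta).\tag{4}$$

**Lemma 3.1.** *Under Assumption 3.1, if $r=n\delta^2\ge\theta_m$, then*
$$P\big(\delta/2<\|\hat u_{m,n}\|\le\delta,\ R_m\le r/256\big)\le Ke^{-cr}.$$

**Proof:** Let $F=U_m(\delta)\setminus U_m(\delta/2)$ and $G=U_m(\delta/4)$. If either set is empty the probability is zero. Otherwise put $D_j=\sup_F\Gamma_j-\sup_G\Gamma_j$. Let $D_j^*$ be the expectation of the same difference with $2\sqrt jW(u)-j\|u\|^2$ in place of $\Gamma_j(u)$. Then $|ED_j-D_j^*|\le\kappa r/64$.

After division by $\sqrt j$, the Gaussian criterion is $2W(u)-\sqrt j\|u\|^2$. Since $\|u\|^2>\delta^2/4$ on $F$ and $\|u\|^2\le\delta^2/16$ on $G$, for $j\in\mathcal J$ we have
$$\frac{D_j^*}{\sqrt j}-\frac{D_n^*}{\sqrt n}\ge(\sqrt n-\sqrt j)\frac{3\delta^2}{16}\ge\frac{3\kappa r}{32\sqrt n}.$$
So either $D_n^*\le-\kappa r/32$, or $D_j^*\ge\kappa r/32$ for every $j\in\mathcal J$.

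Assumption 3.1 gives $E\sup_{U_m(\delta)}\sum_{i\le j}u^2(X_i)\le2r$. Hence (3) applies to both suprema in $D_j$ with $v\le Kr$. In the first case,
$$P(\hat u_{m,n}\in F)\le P(D_n\ge0)\le Ke^{-cr}.$$
In the second case, $P(\hat u_{m,j}\in G)\le P(D_j\le0)\le Ke^{-cr}$ for all $j\in\mathcal J$, and we apply (4) with $\delta/4$. □

**Proof of Theorem 3.1:** Let $T_m$ be the selection criterion minus $\sum_{i\le n}\varepsilon_i^2$, so that $ET_m=ER_m$. For fixed $u$, the variable $\zeta=u^2(X_0)-2\varepsilon_0u(X_0)$ is bounded, with mean $\|u\|^2$ and second moment at most $K\|u\|^2$. For small $c$, therefore, both $Ee^{c(\|u\|^2/2-\zeta)}$ and $Ee^{c(\zeta-2\|u\|^2)}$ are at most one. It follows that
$$Ee^{c(R_m/2-T_m)}\le1,\qquad Ee^{c(T_m-2R_m)}\le1.\tag{5}$$
In the prequential case this is obtained by successive conditioning. In the block case, condition on each training set and use Jensen's inequality over the blocks, dividing $c$ by $V$.

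By (5) and Jensen's inequality,
$$E[c(R_{\hat m}/2-T_{\hat m})-2\ln\hat m]\le E\ln\sum_mm^{-2}e^{c(R_m/2-T_m)}\le\ln2 .$$
Since $ET_{\hat m}\le\min_mER_m$, this proves (1).

For $x\ge0$, sum Lemma 3.1 over the dyadic $\delta$ with $n\delta^2\ge\theta_m+K(\ln m+x)$. Outside an event of probability $Km^{-2}e^{-x}$,
$$n\|\hat u_{m,n}\|^2\le256R_m+\theta_m+K(\ln m+x).$$
A union bound over $m$ and integration over $x$ give (2). □

From now on the models are those of Section 2, and Assumptions 2.1 and 2.2 are in force. Write $\mathcal N_\infty$ for covering numbers in the supremum norm.

**Lemma 3.2.** *For $0<t\le1$,*
$$\ln\mathcal N_\infty(S_m,t)\le K\min\{m\ln(2m/t),\ t^{-2}\ln^2(2m/t)\}.\tag{6}$$
*If $\phi$ is nondecreasing, then for every probability measure $Q$,*
$$\ln\mathcal N(S_m,L^2(Q),t)\le Kt^{-2q/(q+1)}.\tag{7}$$

**Proof:** Clipping is a contraction and can be ignored. The first bound in (6) follows by placing a grid on the parameters.

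For the second bound, use Maurey's method. Sample $k$ of the units with probabilities proportional to their absolute outer weights, and form the unbiased average. Both networks are $C\tau_m$-Lipschitz. Hoeffding's inequality on a grid of $(K\tau_m/t)^q$ points shows that some sample with $k\le Kt^{-2}\ln(2m/t)$ has uniform error at most $t/2$. Now place a grid on the parameters of these $k$ units.

For (7), half-spaces cut $O(k^q)$ subsets from $k$ points. By Haussler's packing lemma (Haussler, 1995; Matoušek, 1999, Chapter 5), their $L^2(Q)$ covering numbers are at most $Kt^{-2q}$. A monotone unit is an average of the indicators of its upper level sets, which are half-spaces. Finally, a bounded class with covering numbers $O(t^{-p})$ has a closed convex hull of entropy $O(t^{-2p/(p+2)})$ (van der Vaart & Wellner, 1996, Theorem 2.6.9). Apply this with $p=2q$ to the signed indicators. □

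**Lemma 3.3.** *Let $G$ contain at most $e^H$ functions, each with $\|f\|_\infty\le\gamma$ and $j\|f\|^2\le r$. For any real numbers $h_f$ and any $0<\lambda\le1/\gamma$,*
$$\big|E\max_G\{2L_j(f)-h_f\}-E\max_G\{2\sqrt jW(f)-h_f\}\big|\le K(H/\lambda+\lambda^2\gamma r).$$

**Proof:** The function $\Phi(z)=\lambda^{-1}\ln\sum_fe^{\lambda(z_f-h_f)}$ is within $H/\lambda$ of the maximum. Let $\pi_t(f)$ be the probability weights proportional to $e^{\lambda(z_f+ty_f-h_f)}$, and let $\bar y=\sum_f\pi_0(f)y_f$. For $0\le t\le1$,
$$\Big|\frac{d^3}{dt^3}\Phi(z+ty)\Big|\le8\lambda^2\sum_f\pi_t(f)|y_f|^3\le8\lambda^2\sum_f\pi_0(f)|y_f|^3e^{\lambda|y_f-\bar y|},$$
where the last step is Jensen's inequality for the normalizing constant.

Let $y$ be independent of $z$, and equal either to $(2\varepsilon_if(X_i))_f$ or to a centered Gaussian vector with the same covariance. Since $\lambda\gamma\le1$, in both cases the right side has expectation at most $K\lambda^2\gamma r/j$. Replace the $j$ summands by Gaussian vectors one at a time. The Taylor terms of order at most two have equal expectations, and the remainders sum to at most $K\lambda^2\gamma r$. □

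For a nonempty ball $F=U_m(\delta)$, put
$$Z=E\sup_F\sum_{i\le j}u^2(X_i),\qquad J=\inf_F\|u\|_\infty+\int_0^\infty\sqrt{\ln\mathcal N_\infty(F,t)}\,dt .$$

**Lemma 3.4.** *Let $m,j\le n$, $r\ge\max(1,j\delta^2)$, and $0<\eta<1$.*

*(a) We have $J\le K\ell^2$ and*
$$Z\le2j\delta^2+KJ^2,\qquad E\sup_F|Q_j|\le KJ\sqrt Z,\qquad E\sup_F|L_j|\le K\sqrt{Zm\ell}+K/n .$$

*(b) If $r\ge K_\eta(m^{4/5}\ell^{8/5}+\ell^4)$, then $\Delta_j(m,\delta)\le\eta r$.*

*(c) If $\phi$ is nondecreasing, then*
$$E\sup_F|L_j|+\sqrt j\,E\sup_F|W|\le KN_j\{(r+\ell^4)/N_j\}^{1/(2q+2)} .$$
*In particular, $\Delta_j(m,\delta)\le\eta r$ when $r\ge K_\eta(N_j+\ell^4)$.*

*(d) Under Assumption 2.4, if $m,r\le\ell^{13}$ and $\delta\le n^{-1/8}$, then $J\le\inf_F\|u\|_\infty+n^{-c}$ and $\Delta_j(m,\delta)\le K\sqrt r$.*

**Proof:** (a) To bound $J$, use the first estimate in (6) for $t<1/n$ and the second for $t\ge1/n$. For $Q_j$ we argue as in Rudelson & Vershynin (2008). For $u,v\in F$,
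$$\sum_{i\le j}(u^2-v^2)^2(X_i)\le4\|u-v\|_\infty^2\sup_{f\in F}\sum_{i\le j}f^2(X_i).$$
Symmetrization and Dudley's entropy bound give $E\sup_F|Q_j|\le KJ\sqrt Z$. Hence $Z\le j\delta^2+KJ\sqrt Z$, which yields the bound on $Z$. Given the $X_i$, the process $L_j$ is sub-Gaussian for the Euclidean distance between the vectors $(u(X_i))_{i\le j}$. Dudley's bound and the first estimate in (6) give the last inequality.

(b) Here $Z\le Kr$. For $\gamma\le1$, let $u^\gamma$ be $u$ clipped to $[-\gamma,\gamma]$. The remainder $u-u^\gamma$ vanishes where $|u|\le\gamma$. By Chebyshev's inequality, for every measure $Q$,
$$\|(u-u^\gamma)-(v-v^\gamma)\|_{L^2(Q)}\le\|u-v\|_\infty\,\frac{\|u\|_{L^2(Q)}+\|v\|_{L^2(Q)}}{\gamma}.$$
Apply Dudley's bound with the empirical measure and with $P_X$ to obtain
$$E\sup_F|L_j(u-u^\gamma)|+\sqrt j\,E\sup_F|W(u-u^\gamma)|\le K\ell^2\sqrt r/\gamma .$$

Next partition $G\subset F$ into at most $e^{Km\ell}$ cells of uniform diameter $n^{-2}$. In each cell replace $u^\gamma$ by one representative, and replace $t\|u\|^2$ by its infimum over the cell. By (6) and Dudley's bound, this changes the two expected suprema by at most $K$. Lemma 3.3 now gives
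$$\Delta_j(m,\delta)\le K\big(\ell^2\sqrt r/\gamma+m\ell/\lambda+\lambda^2\gamma r\big).$$
Take $\gamma=\ell^2/(\eta\sqrt r)$ and $\lambda=m\ell/(\eta r)$. The hypothesis on $r$ ensures $\gamma\le1$ and $\lambda^2\gamma\le\eta$, and hence $\lambda\gamma\le1$. Thus $\Delta_j\le K\eta r$, and we rescale $\eta$.

(c) Use Dudley's bound with (7), followed by Jensen's inequality and $Z\le K(r+\ell^4)$. The last assertion also uses the bound on $Q_j$ in (a).

(d) A difference of two members of $F$ is $2C\tau_m$-Lipschitz and has norm at most $2\delta$. Since the density is bounded below, its supremum norm is at most $K(\tau_m^q\delta^2)^{1/(q+2)}\le n^{-c}$. With (6) this bounds $J$, and (a) then gives $E\sup_F|Q_j|\le K\sqrt r$.

Fix $u_0\in F$. Subtracting the centered variables $L_j(u_0)$ and $W(u_0)$ changes no expected supremum. Discretize as in (b), and apply Lemma 3.3 to the functions $u-u_0$ with $\gamma=n^{-c}$ and $\lambda=m\ell$. The resulting error is at most $K$. □

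**Lemma 3.5.** *For $m,j\le n$, let $\Omega_{m,j}=\sup_{U_m}\{\Gamma_j(u)+j\|u\|^2/2\}$. Then*
$$P(\Omega_{m,j}>K(\theta+x))\le Ke^{-x},\qquad x\ge0,$$
*with $\theta=m\ell+\ell^4$. If $\phi$ is nondecreasing, this also holds with $\theta=N_j+\ell^4$.*

**Proof:** If $j\delta^2\ge K\theta$, Lemma 3.4(a) and (c) give $E\sup_{U_m(\delta)}(2L_j-Q_j)\le j\delta^2/16$ and $Z\le Kj\delta^2$. By (3), the supremum exceeds $j\delta^2/8$ with probability at most $Ke^{-cj\delta^2}$. Apply this at the radii $2^i\delta_0$, $i\ge0$, where $j\delta_0^2=K(\theta+x)$. Outside the exceptional events, $\Gamma_j(u)+j\|u\|^2/2$ is at most $j\delta_0^2/8$ on $U_m(\delta_0)$ and at most zero elsewhere. □

The next lemma shows that spare hidden units can always fit noise.

**Lemma 3.6.** *Let Assumptions 2.3 and 2.4 hold, and let $C_0<C$. There is $c_1>0$ such that the following holds for integers $K\le k\le N_j$, with probability at least $1-2\exp(-ck^{1/q})$. Some linear combination $v$ of $(q+1)k$ hidden units, with inner weights and biases bounded by $3qk^{1/q}$ and total absolute outer weight at most $C-C_0$, satisfies*
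$$L_j(v)-\sum_{i\le j}v^2(X_i)\ge c_1k,\qquad j\|v\|^2\le k .$$

**Proof:** Put $h=k^{-1/q}$, so that $jh\ge k^2$. Let $\psi$ be the $q$th forward difference of $\phi$ with unit step. The first difference is nonnegative with integral one. Hence $\psi$ is bounded, integrable and nonzero, and its Fourier transform satisfies $|\hat\psi(t)|^2\le K|t|^{q-1}$.

Let $\mu$ be the uniform law of $z=(\omega,b)$ on $\{\|\omega\|_2=1,\ |b|\le2\sqrt q\}$, and put $f_z(x)=\psi((\omega\cdot x-b)/h)$. For all $x$ in the cube and all $z$,
$$\int|f_z(x)|\,d\mu\le Kh,\qquad ch\le\int f_z^2(x)\,d\mu\le Kh,\qquad\|f_z\|^2\le Kh.\tag{8}$$
Let $p$ be the density of $X_0$, and let $g\in L^2(P_X)$. Plancherel's identity in $b$, followed by polar coordinates, gives
$$\int\langle f_z,g\rangle^2d\mu\le K\iint h^2|\hat\psi(ht)|^2\,|\widehat{gp}(t\omega)|^2\,dt\,d\omega\le Kh^{q+1}\|g\|^2 .$$
By duality,
$$\Big\|\int\sigma(z)f_z\,d\mu\Big\|^2\le Kh^{q+1}\quad\text{whenever }|\sigma|\le1.\tag{9}$$

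Put $\zeta_z=L_j(f_z)/\sqrt{jh}$ and
$$F_1=\int\min(|\zeta_z|,1)\,d\mu,\qquad F_2=\iint\Big|\sum_{i\le j}(f_zf_{z'})(X_i)-j\langle f_z,f_{z'}\rangle\Big|\,d\mu\,d\mu .$$
By (8) and $E\varepsilon_0^2>0$, we have $\int E\zeta_z^2\,d\mu\ge c$ and $\int E\zeta_z^4\,d\mu\le K$. The Paley–Zygmund inequality gives $EF_1\ge c$. The Cauchy–Schwarz inequality and (8) give $EF_2\le Kh\sqrt j$.

Changing one observation changes $F_1$ by at most $K\sqrt{h/j}$ and $F_2$ by at most $Kh^2$. By the bounded differences inequality, $F_1\ge c$ and $F_2\le Kh\sqrt j$ with probability at least $1-2e^{-c/h}$.

Fix such a sample. Draw $z_1,\dots,z_k$ independently from $\mu$, and for a constant $0<a\le1$ set
$$v=\frac a{\sqrt{jh}}\sum_{i=1}^k\operatorname{sgn}(\zeta_{z_i})f_{z_i},\qquad L'=a\sum_{i=1}^k\min(|\zeta_{z_i}|,1).$$
Then $L'\le\min\{L_j(v),k\}$, and the mean of $L'$ over the draws is at least $cak$. By (8) and (9), the mean of $\sum_{i\le j}v^2(X_i)+j\|v\|^2$ is at most
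$$\frac{Ka^2}{jh}\{kjh+k^2(jh^{q+1}+F_2)\}\le Ka^2k .$$
For small $a$, some draw therefore satisfies
$$L'-\sum_{i\le j}v^2(X_i)-j\|v\|^2\ge cak/2,$$
which gives both inequalities. Each $f_z$ uses $q+1$ units with inner weights and biases at most $3q/h$. The total outer weight is at most $2^qak/\sqrt{jh}\le2^qa$, which is below $C-C_0$ for small $a$. □

Put $c_*=(3q)^{-q}/2$. If $k\le c_*m$, then $v$ uses at most $m/2$ units and its inner weights are at most $m\le\tau_m$. Thus $g+v\in\bar S_m(C)$ for every $g\in\bar S_{m_0}(C_0)$ with $m_0\le m/2$. Clipping $g+v$ increases neither its residual sum of squares nor its distance from $s$.

Define $r_m=m/\ell$ for $m\le N_n$, and $r_m=N_n$ for $m>N_n$.

**Lemma 3.7.** *Under Assumptions 2.3 and 2.4 there is $c_2>0$ such that, if $nB_n\le c_2N_n$ and $K(nB_n+\ell)\le m\le M_n$, then*
$$P(R_m\le cr_m)\le K\exp\{-c\min(m,N_n)^{1/q}\}.$$

**Proof:** Choose $g\in\bar S_{m_0}(C_0)$ attaining $B_n$, and put $u_0=g-s$. Let $j\in\mathcal J$ and $k=\lfloor\min(c_*m,N_n/2)\rfloor\le N_j$. With suitable constants, the hypotheses give $m_0\le m/2$ and $n\|u_0\|^2\le c_1k/4$.

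By Bernstein's inequality, $L_j(u_0)-\sum_{i\le j}u_0^2(X_i)\ge-c_1k/2$ outside an event of probability $e^{-ck}$. Take $v$ from Lemma 3.6 and use $(u_0+v)^2\le2u_0^2+2v^2$. With probability at least $1-K\exp(-ck^{1/q})$,
$$\sup_{U_m}\Gamma_j\ge\Gamma_j(u_0+v)\ge c_1k.\tag{10}$$

Now let $n\delta^2=\eta r_m$, with $\eta$ a small constant. Suppose first that $m\le N_n$. Lemma 3.4 gives $J\le K$ if $m\le\ell^{13}$, and $J\le K\ell^2$ otherwise. In both cases $Z\le3\eta m/\ell$, provided $m\ge K\ell/\eta$. Hence $E\sup_{U_m(\delta)}\Gamma_j\le K\sqrt\eta\,m$. If $m>N_n$, Lemma 3.4(c) bounds the same expectation by $K\eta^{1/(2q+2)}N_n$.

For small $\eta$ the expectation is thus at most $c_1k/2$, and $Z\le Kk$. By (3), $\sup_{U_m(\delta)}\Gamma_j<c_1k$ outside an event of probability $Ke^{-ck}$. Together with (10) this forces $\|\hat u_{m,j}\|>\delta$. Apply (4). □

**Proof of Theorem 2.1:** (a) By Lemma 3.4(b), Assumption 3.1 holds with $\theta_m=K(m^{4/5}\ell^{8/5}+\ell^4)$. Insert $\hat m\le\kappa_1\sqrt n$ in Theorem 3.1.

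(b) We claim that Assumption 3.1 holds with $\theta_m=K(1+r_m)$.

- For $m>N_n$, use Lemma 3.4(c).
- For $\ell^{13}<m\le N_n$, use Lemma 3.4(b) and $m^{4/5}\ell^{8/5}+\ell^4\le2m/\ell$.
- For $m\le\ell^{13}$, Lemma 3.4(d) covers $K\le n\delta^2\le\ell^{13}$, and Lemma 3.4(b) covers $n\delta^2\ge K\ell^{12}$.

If $nB_n>c_2N_n$, then $\theta_m+\ln m\le KnB_n$ for all $m\le M_n$, and Theorem 3.1 gives the result.

Otherwise, note that $nB_n\ge1$, and that $r_m\le KnB_n$ for every $m$ below the range of Lemma 3.7. That lemma yields
$$Er_{\hat m}\le KnB_n+KER_{\hat m}+K\sum_{m\le M_n}r_me^{-c\min(m,N_n)^{1/q}}\le K(nB_n+ER_{\hat m}).\tag{11}$$
For every $\eta>0$ we have $\ln m\le\ln\ell+\eta r_m+K_\eta$. Insert this and (11) in (1), and take $\eta$ small enough to absorb $ER_{\hat m}$ on the left. We obtain
$$ER_{\hat m}\le K\big(\min_mER_m+nB_n+\ln\ell\big).$$
Now (2) and (11) complete the proof. □

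Theorem 2.2 needs two more lemmas. The first sharpens Lemma 3.7 for small networks.

**Lemma 3.8.** *In the setting of Theorem 2.2 there are constants $m'$ and $c_3>0$ such that*
$$P(R_m\le c_3m\ell)\le Ke^{-c\sqrt\ell}\qquad\text{for }m'\le m\le\ell^3 .$$

**Proof:** We take $m'\ge2m^\star$ large, so that $0\in U_m$. No constant below depends on $m$. Put
$$w(\delta)=E\sup_{U_m(\delta)}W,\qquad L_j^*(\delta)=\sup_{U_m(\delta)}L_j\ge0 .$$
In the range of Lemma 3.4(d), that lemma and (3) give
$$E|L_j^*(\delta)-\sqrt j\,w(\delta)|+E\sup_{U_m(\delta)}|Q_j|\le K(1+\sqrt j\,\delta).\tag{12}$$

*Step 1: Gaussian widths.* Let $\delta_b=8^{-b}$ and $\nu_b=w(\delta_b)/\delta_b$, for the integers $b$ with $n^{-1/4}\le\delta_b\le n^{-1/8}$. We claim that
$$c\sqrt m\le\nu_b\le K\sqrt{m\ell}.\tag{13}$$
The upper bound is Dudley's bound with (6). For the lower bound, use Lemma 3.6 with $k=\lfloor c_*m\rfloor$ and $j=\lceil k/\delta_b^2\rceil$. With probability at least $1/2$, clipping $s+v$ and subtracting $s$ gives $u\in U_m(\delta_b)$ with
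$$2L_j(u)\ge\Gamma_j(u)\ge\Gamma_j(v)\ge c_1k .$$
Thus $EL_j^*(\delta_b)\ge c_1k/4$. By (12), $\sqrt{2k}\,\nu_b\ge c_1k/4-K\sqrt k$, which proves (13) for large $m'$.

*Step 2: regular scales.* Call $b$ *regular* if $w(\delta_{b+1})\le w(\delta_b)/4$, that is, if $\nu_{b+1}\le2\nu_b$. Let $I_b$ be the set of integers $j$ with $\nu_b^2/2\le j\delta_b^2\le\nu_b^2$. By (13), they are all smaller than $n$. For regular $b$ and $j\in I_b$, put
$$D_{b,j}=\sup_{U_m(\delta_b)}\Gamma_j-\sup_{U_m(\delta_{b+1})}\Gamma_j .$$
Then
$$D_{b,j}\ge2L_j^*(\delta_b)-j\delta_b^2-\sup_{U_m(\delta_b)}|Q_j|-2L_j^*(\delta_{b+1}).$$
The number $y=\sqrt j\,w(\delta_b)$ satisfies $y\ge j\delta_b^2\ge\nu_b^2/2$. By (12) and regularity, $D_{b,j}$ is at least $2y-y-y/2$ minus a nonnegative error of mean at most $K\nu_b$. For large $m'$, Markov's inequality gives
$$P(D_{b,j}\le1)\le1/4.\tag{14}$$
If $D_{b,j}>0$, then $\|\hat u_{m,j}\|>\delta_{b+1}$. Since the $\delta_b^2$ decrease geometrically,
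$$R_m\ge\frac12\sum_{b\text{ regular}}\ \sum_{j\in I_b}\delta_{b+1}^2\,1_{\{D_{b,j}>0\}},\tag{15}$$
even when the sets $I_b$ overlap. Give the pair $(b,j)$ the weight $\delta_{b+1}^2$. The pairs belonging to one regular $b$ have total weight at least $\nu_b^2/256$.

*Step 3: groups of scales.* Let $\lambda=\lceil\sqrt\ell\rceil$. Within the range of $b$, choose at least $c\sqrt\ell$ groups of $\lambda$ consecutive indices, separated by gaps of $\lambda$ indices.

A regular index that follows a run of $i$ irregular indices has $\nu_b^2\ge c4^im\ge c(i+1)m$. By (13), a run of irregular indices at the end of a group has length at most $K\ln\ell$. Each group therefore has total weight at least $cm(\lambda-K\ln\ell)\ge cm\sqrt\ell$.

*Step 4: decoupling.* Order the groups by increasing $b$. For group $a$, let $n_a$ be the largest member of the sets $I_b$ of the earlier groups, with $n_1=0$. For $b$ in group $a$, (13) gives $n_a\delta_b^2\le Km\ell\,64^{-\lambda}$.

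Define $D'_{b,j}$ as $D_{b,j}$, but with the first $n_a$ observations replaced by independent copies, drawn afresh for each group. Group $a$ then uses only its own copies and the original observations numbered $n_a<i\le n_{a+1}$. Different groups are thus independent, and (14) holds for $D'_{b,j}$.

Since $0\in U_m$, Lemma 3.4(d) gives $J\le n^{-c}$. Lemma 3.4(a) then gives
$$E\sup_{U_m(\delta_b)}|\Gamma_{n_a}|\le e^{-c\sqrt\ell}.$$
By Markov's inequality and a union bound over $b$, with probability at least $1-e^{-c\sqrt\ell}$ we have $|D_{b,j}-D'_{b,j}|\le1$ for all pairs in all groups.

Call a group successful if the pairs with $D'_{b,j}>1$ carry at least half its weight. By (14) and Markov's inequality, each group succeeds with probability at least $1/2$. By Hoeffding's inequality, at least a quarter of the groups succeed, outside an event of probability $e^{-c\sqrt\ell}$. Step 3 and (15) then give $R_m\ge cm\sqrt\ell\cdot\sqrt\ell$. □

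**Lemma 3.9.** *In the setting of Theorem 2.2, fix $m$ with $s\in S_m$. There is a constant $K_m$ such that*
$$nE\|\hat u_{m,n}\|^2\le K_m,\qquad P(R_m>K_m\ell)\le n^{-2}.$$

**Proof:** Constants in this proof may depend on $m$. We first show that
$$\|u\|_{C^q}\le K\|u\|\qquad\text{for all }u\in\bar S_m(C)-s.\tag{16}$$
The argument is standard for analytic families; compare Roytwarf & Yomdin (1997).

Write $u=u_\vartheta$, where $\vartheta$ ranges over the compact parameter set, and fix $\vartheta_0$. For smooth $\chi$ supported in the open cube, the functions $F_\chi(\vartheta)=\int\chi u_\vartheta\,dx$ are holomorphic on a common complex neighborhood of $\vartheta_0$. The ring of germs at $\vartheta_0$ is Noetherian, so the ideal they generate has finitely many generators $F_{\chi_1},\dots,F_{\chi_k}$.

We use Cartan's theorem on bounded division (Gunning & Rossi, 1965, Section II.D). It provides an arbitrarily small compact neighborhood $D$ of $\vartheta_0$ and a constant $K$ with the following property. Every $F$ holomorphic near $D$ whose germ lies in the ideal equals $\sum_ih_iF_{\chi_i}$ on $D$, with $\sup_D|h_i|\le K\sup_D|F|$.

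Apply this to $F(\vartheta)=\int\chi\,\partial^\alpha u_\vartheta\,dx$, where $|\alpha|\le q$ and $\int|\chi|\le1$. These functions are uniformly bounded on $D$, and they lie in the ideal by integration by parts. Taking the supremum over $\chi$, for real $\vartheta\in D$ we get
$$\|\partial^\alpha u_\vartheta\|_\infty\le K\sum_i|F_{\chi_i}(\vartheta)|\le K\|u_\vartheta\| .$$
Compactness of the parameter set proves (16).

The members of $U_m$ are uniformly Lipschitz, so those of small norm are uniformly small. Since $\|s\|_\infty<\xi$, there is $\delta_0>0$ such that no clipping occurs in $U_m(\delta_0)$. By (16), the functions $u/\|u\|$ with $0<\|u\|\le\delta_0$ lie in a ball of $C^q([-1,1]^q)$, whose uniform entropy is at most $K/t$ (van der Vaart & Wellner, 1996, Theorem 2.7.1). For $\|u\|>\delta_0$, normalization is Lipschitz and (6) applies.

Consequently the centered functions
$$f_u=(2\varepsilon u-u^2+\|u\|^2)/\|u\|,\qquad u\in U_m\setminus\{0\},$$
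are uniformly bounded and have a finite entropy integral. So $\Xi_j=\sup_u|\sum_{i\le j}f_u(X_i,Y_i)|$ satisfies $E\Xi_j^2\le Kj$. From $\Gamma_j(\hat u_{m,j})\ge0$ we get $j\|\hat u_{m,j}\|\le\Xi_j$, which proves the first assertion.

For the second, put
$$\zeta_a=2^{-a/2}\max_{2^a\le t<2^{a+1}}\ \sup_u\Big|\sum_{i=2^a}^tf_u(X_i,Y_i)\Big|,\qquad a\ge0 .$$
These variables are independent. Doob's inequality gives $E\zeta_a\le K$, and bounded differences give $Ee^{c\zeta_a^2}\le K$. For $2^b\le j<2^{b+1}$, the Cauchy–Schwarz inequality yields $\Xi_j^2\le K2^{b/2}\sum_{a\le b}2^{a/2}\zeta_a^2$. Hence
$$R_m\le4\xi^2+\sum_{1\le j<n}\Xi_j^2/j^2\le K+K\sum_{a\le\log_2n}\zeta_a^2 ,$$
and Chernoff's bound finishes the proof. □

**Proof of Theorem 2.2:** By (5) and a union bound, with probability at least $1-n^{-2}$,
$$R_{\hat m}\le2T_{\hat m}+K\ell\le2T_{m^\star}+K\ell\le4R_{m^\star}+K\ell .$$
Lemma 3.9 therefore gives a constant $K_1$ with $P(R_{\hat m}>K_1\ell)\le1/n$. Since the loss is at most $4\xi^2$,
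$$nE\|\hat s_n-s\|^2\le4\xi^2+\sum_{m\le M_n}E\big[n\|\hat u_{m,n}\|^2\,1_{\{R_m\le K_1\ell\}}\big].\tag{17}$$
Fix $m_1>\max(m',K_1/c_3)$.

Consider $m<m_1$. If $s\in S_m$, the $m$th term is at most $K_m$ by Lemma 3.9. If $s\notin S_m$, then $d(s,S_m)>0$ by compactness. Since $R_m\ge nd^2(s,S_m)$, the term vanishes for large $n$.

For $m\ge m_1$ we have $0\in U_m$, so $n\|\hat u_{m,n}\|^2\le2\Omega_{m,n}$. By Lemma 3.5 and the Cauchy–Schwarz inequality, the $m$th term is at most
$$K(m\ell+\ell^4)\,P(R_m\le K_1\ell)^{1/2}.$$
For $m\le\ell^3$, Lemma 3.8 bounds the probability by $Ke^{-c\sqrt\ell}$. For $m>\ell^3$, Lemma 3.7 applies because $nB_n\le m^\star$. As $cr_m>K_1\ell$ in this range, it gives the bound $K\exp\{-c\min(m,N_n)^{1/q}\}$.

The terms of (17) with $m\ge m_1$ thus sum to $o(1)$, which proves the risk bound. The same probability estimates show that $P(\hat m\ge m_1)\to0$. □

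**Proof of Theorem 2.3:** Define $T_m$ and $R_m$ as before, now also for delete-one cross-validation. Again $ET_m=ER_m$.

Lemmas 4.1 and 4.2 of MM state that the residual sum of squares of $\hat s_{m,n}$ is at most the prequential criterion and at most the delete-one criterion. The same holds for blocks. Indeed, comparing the two minimizing properties shows that the full fit has no larger loss on a block than the fit that omits that block. Thus $-\Gamma_n(\hat u_{m,n})\le T_m$ in all three cases.

Write $M=M_n$. Since the models are nested,
$$\tfrac n2\|\hat s_n-s\|^2\le\Omega_{M,n}+T_{\hat m}\le\Omega_{M,n}+T_M .$$
Comparing $\hat u_{M,j}$ with the best approximation in $S_M$ gives
$$jE\|\hat u_{M,j}\|^2\le2E\Omega_{M,j}+2jd^2(s,S_M).$$
Use this to bound $ER_M$, and apply Lemma 3.5. We obtain
$$E\|\hat s_n-s\|^2\le K\{(N_n+\ell^5)/n+d^2(s,S_M)\}.\tag{18}$$

It remains to bound $d^2(s,S_M)$. Following Barron (1993), take real parts in the Fourier representation. To each sinusoid $f$, viewed as a function of $z=w\cdot x/\|w\|_1\in[-1,1]$, apply
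$$f(z)-f(0)=\int_0^1\{f'(b)1_{\{z>b\}}-f'(-b)1_{\{-z>b\}}\}\,db .$$
This gives
$$s(x)=s(0)+\iint_0^1\sigma(\omega,b)1_{\{\omega\cdot x>b\}}\,db\,\pi(d\omega),$$
where $|\sigma|\le1$, $\|\omega\|_1=1$, and $\pi$ has mass at most $C$. Replacing each indicator by $\phi(\tau_M(\omega\cdot x-b))$ causes a uniform error of at most
$$C\int_{-2}^2|\phi(\tau_Mt)-1_{\{t>0\}}|\,dt\le K\ell M^{-(1+A_2)/2}.$$

Next use the stratified sampling of Makovoz (1996). Monotone units form a class of pseudo-dimension at most $q+1$. By Haussler (1995), the signed units can be split into $k=\lfloor M/2\rfloor$ cells of $L^2(P_X)$-diameter at most $Kk^{-1/(2q+2)}$. From a cell carrying a fraction $p_i$ of the mixing mass, draw $\lceil kp_i\rceil$ units and share its mass equally among them. This uses at most $M$ units and preserves the total outer weight. The result is unbiased, with integrated variance at most $Kk^{-1-1/(q+1)}$. Hence
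$$d^2(s,S_M)\le K\{\ell^2M^{-1-A_2}+M^{-(q+2)/(q+1)}\}.$$
Both $(1+A_2)/2$ and $(q+2)/(2q+2)$ exceed $(q+1)/(2q+1)$. Since $M\ge c\sqrt{n/\ell}$, it follows that $d^2(s,S_M)\le KN_n/n$, and (18) proves the theorem. □

## Notes

1. MM bound the Fourier moment by $C$ rather than $C/2$. We include the factor 2 because, with a $[0,1]$-valued sigmoid, a member of $\bar S_m(C)$ has oscillation at most $C$, whereas the oscillation of $s$ can approach twice its Fourier moment.
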